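\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Optimal attention scaling in deep long-context transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Long-context transformers multiply their attention scores by a factor $\beta_n$ that grows with the context length $n$. The case for $\beta_n\asymp\log n$ rests on the behavior of one layer, which averages everything when $\beta_n$ is smaller and is close to the identity when $\beta_n$ is larger. The second defect could conceivably be cured by adding layers.

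We determine which scalings work when the depth is unlimited, in the standard model with identity key, query and value matrices. The context consists of noisy copies of unknown topic vectors, and the network should return each token to its topic. It does so on every such context if $\beta_n/\log n$ lies in an explicit bounded interval. Outside the closure of this interval, there are contexts on which no depth succeeds. The upper endpoint is a phase transition that one layer does not detect. Above it, a vanishing perturbation of the input lets a bounded number of tokens shift the final representation of their whole topic by a constant amount. Thus $\log n$ is the only order of scaling that is reliable at any depth. We also show that logarithmic scaling resolves hierarchical contexts level by level, at explicit depths.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A transformer passes $n$ tokens $y_1,\dots,y_n\in\mathbb S^{d-1}$ through a stack of attention layers. Let $N(x)=x/\|x\|$ and let $\alpha\ge0$ be the weight of the residual connection. With identity key, query and value matrices, layer $t+1$ computes
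\begin{equation}\label{e:layer}
y_i(t+1)=N\Big(\alpha y_i(t)+\sum_{j=1}^nA_{ij}(t)y_j(t)\Big),\qquad
A_{ij}=\frac{e^{\beta\ip{y_i}{y_j}}}{\sum_{k=1}^ne^{\beta\ip{y_i}{y_k}}}.
\end{equation}
Methods for long contexts, such as Qwen \cite{qwen}, SSMax \cite{ssmax} and YaRN \cite{yarn}, let $\beta=\beta_n$ grow like a power of $\log n$.

Chen, Lin, Polyanskiy and Rigollet \cite{CLPR} asked for the optimal order of $\beta_n$ and answered the question for one layer. Suppose that all pairs of tokens have inner product $\rho$ and that $\beta=\gamma\log n$. Then attention is uniform for $\gamma<1/(1-\rho)$ and close to the identity for $\gamma>1/(1-\rho)$. If each token has $n^\tau$ close neighbors, there is also a middle phase in which it attends to those neighbors.

For a deep network, being close to the identity is not in itself a failure. Each layer may move the tokens a little in the right direction, and sharper attention may even choose that direction better. The estimates of \cite{CLPR} can be iterated while the tokens stay near their initial positions, but they do not say where the tokens eventually go. This leaves the following question.

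\begin{center}
\emph{Which scalings $\beta_n$ work when the depth is unlimited?}
\end{center}

We measure success by the task that the middle phase performs. Each token is a noisy copy of an unknown topic vector, with correlation at least $\sqrt\rho$, and each topic occurs at least $n^\tau$ times. The network succeeds if, at some depth, every token is close to its topic vector. We find the range of $\gamma$ for which this happens on all such contexts, up to its two endpoints. Table~\ref{t:windows} gives the answer for orthogonal topics. Depth raises the upper endpoint by the factor $1+\sqrt\rho$ and no further. In particular, every scaling with $\beta_n\ll\log n$ or $\beta_n\gg\log n$ fails.

\begin{table}[h]
\begin{tabular}{lcc}
\toprule
&One layer \cite{CLPR}&Unlimited depth\\
\midrule
Lower endpoint for $\gamma$&$(1-\tau)/\rho$&$(1-\tau)/\rho$\\
Upper endpoint for $\gamma$&$\tau/(1-\rho)$&$\tau/(1-\sqrt\rho)$\\
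Failure above it&tokens do not move&a few tokens capture a topic\\
\bottomrule
\end{tabular}
\medskip
\caption{Admissible scalings $\beta=\gamma\log n$ for orthogonal topics.}\label{t:windows}
\end{table}

The new endpoint has a simple explanation. Tokens need not lose their noise at the same depth. A token that is nearly clean gives weight about $e^\beta$ to each token next to it, and total weight $n^\tau e^{\beta\sqrt\rho}$ to the noisy tokens of its topic. If $\gamma<\tau/(1-\sqrt\rho)$, the noisy majority wins, and it averages away any error shared by a small group. Otherwise, a small tight group can attend mostly to itself and keep its error. Now let a tight group of $k$ tokens meet $b$ dispersed tokens at inner product $G$. The two sides move at speeds
\[
\frac bk\,e^{\beta(G-1)}\qquad\text{and}\qquad k\,e^{\beta(G-1)},
\]
respectively. So the group can absorb $b=k^{1+\eps}$ tokens while hardly moving, and $O(\log\log n)$ such steps capture the whole topic. We prove that this cascade can be triggered by a vanishing perturbation of the regular simplex.

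Other work on attention scaling has concentrated on how the critical scale depends on the distribution of the scores. Gaussian scores give $\sqrt{\log n}$ \cite{GG}. Independent keys in fixed dimension give $n^{2/(d-1)}$ \cite{BCLPR}. Hayase and Karakida \cite{HK} derive such laws from the gaps within a row of scores. These thresholds describe one application of the softmax. Ours is not visible in the first layer, which for the contexts of Theorem~\ref{t:simplex} is close to the identity on both sides of the transition.

The dynamics across layers has been studied mainly in continuous time; see the survey \cite{Rig}. Tokens in a hemisphere converge to one point, and an exact simplex reduces to a scalar equation \cite{GLPR}. Tokens that start in tight, well separated groups remain in those groups for exponentially long times \cite{GKPR}. For a fixed number of clusters and $\beta\to\infty$, the closest two merge first \cite{BPA}. Gao, Yang and Chen \cite{GYC} iterate \eqref{e:layer} with the self-score removed and observe numerically that clusters nucleate from Gaussian tokens. In our setting the topics are not tight, there may be polynomially many, and no symmetry is assumed. The inner products are known only up to $o(1)$, so each attention weight is known only up to a factor $n^{o(1)}$.

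Several ingredients come from elsewhere. Denoising by one attention layer is studied in \cite{SBS}. The coordinates that turn consensus on a hemisphere into linear averaging are classical; see \cite{LS}. That row normalization makes large groups slow is a feature of the Motsch--Tadmor model \cite{MT}. That repeated averaging removes noise exactly when no agent retains influence is the criterion of Golub and Jackson \cite{GJ} for fixed networks. Here the network is generated by the tokens themselves.

Section~\ref{s:main} states the results for an almost simplex, for many topics, and for a hierarchy of topics. Appendix~\ref{a:pos} proves the positive results. Appendix~\ref{a:neg} constructs the cascade.

Throughout, $\alpha\ge0$ is fixed and $\beta_n/\log n\to\gamma\in[0,\infty]$. A \emph{context} is a sequence of initial configurations indexed by $n$, and the dimension may depend on $n$. All $o(1)$ terms tend to zero as $n\to\infty$, uniformly over tokens and over the stated depths. Positive constants $c,C$ do not depend on $n$, $d$ or $t$. We write $x_+=\max(x,0)$.

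\section{A phase transition for deep attention}\label{s:main}

For $\alpha=0$, the update \eqref{e:layer} is the layer of \cite{CLPR}. For $\alpha>0$, it is that layer followed by normalization. Write
\[
G_{ij}=\ip{y_i}{y_j},\qquad p_i=1-A_{ii}.
\]
We use two elementary facts. Token $i$ moves by at most $Cp_i$ in one layer. Also, a set $\{y:\ip yv\ge a\}$ with $a\ge0$ that contains all tokens at one depth contains them at all later depths, because the vector normalized in \eqref{e:layer} has norm at most $1+\alpha$.

\subsection{The almost-simplex case}

We begin with a single topic.

\begin{assumption}\label{as:simplex}
There is a constant $\rho\in(0,1)$ such that $G_{ij}(0)=\rho+o(1)$ for all $i\ne j$.
\end{assumption}

Let $\bar y=N(\sum_iy_i(0))$. As $t\to\infty$, the tokens converge to a common point $y_\infty$. For the exact simplex, symmetry forces $y_\infty=\bar y$ for every $\beta$. The first theorem says when this conclusion is stable.

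\begin{theorem}\label{t:simplex}
Fix $\rho\in(0,1)$ and let $\chi=(\gamma(1-\rho)-1)_+$.

\textup{(i)} If $\gamma<\frac1{1-\sqrt\rho}$, then for every context satisfying Assumption~\ref{as:simplex} and every $\delta>0$,
\[
y_i(t)=\begin{cases}y_i(0)+o(1)&\text{if }t\le n^{\chi-\delta},\\
\bar y+o(1)&\text{if }t\ge n^{\chi+\delta}.\end{cases}
\]
In particular, $y_\infty=\bar y+o(1)$.

\textup{(ii)} If $\frac1{1-\sqrt\rho}<\gamma\le\infty$, let $e,z_1,\dots,z_n$ be orthonormal. There is a context with
\[
y_i(0)=\sqrt\rho\,e+\sqrt{1-\rho}\,z_i+o(1)
\]
for which $\liminf_n\ip{y_\infty}{z_1}>0$, although $\bar y=e+o(1)$.
\end{theorem}

At infinite depth, the threshold $1/(1-\rho)$ thus affects only how long the averaging takes. Its result can change only from $1/(1-\sqrt\rho)$ on. In part (ii), the private noise of token $1$ becomes a constant part of every token, whereas for the exact simplex its share is $O(1/n)$.

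\subsection{The many-topic case}

We now give attention something to select.

\begin{assumption}\label{as:topics}
There are constants $\rho,\tau\in(0,1)$ and $\kappa\in[0,1)$ with the following properties. The tokens are partitioned into topics, each with at least $n^{\tau-o(1)}$ tokens. Topic $a$ has a unit vector $c_a$, and $\ip{c_a}{c_b}\le\kappa+o(1)$ for $a\ne b$. Token $i$, of topic $a(i)$, has the form
\[
y_i(0)=u_ic_{a(i)}+\nu_i,\qquad u_i\ge\sqrt\rho-o(1),
\]
where $\ip{\nu_i}{c_b}=o(1)$ for all $b$ and $\ip{\nu_i}{\nu_j}=o(1)$ for $j\ne i$.
\end{assumption}

The conditions on the noise hold with high probability for independent isotropic Gaussian noise in any dimension $d\gg\log n$. The topic sizes and the amplitudes $u_i$ may vary arbitrarily above their lower bounds. Define
\[
\gamma_-=\frac{1-\tau}{\rho-\kappa\sqrt\rho},\qquad\gamma_+=\frac\tau{1-\sqrt\rho},
\]
with $\gamma_-=\infty$ if $\kappa\ge\sqrt\rho$. The following is our main result.

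\begin{theorem}\label{t:topics}
\textup{(i)} Suppose that $\gamma_-<\gamma<\gamma_+$. Then
\[
\chi_-\coloneqq(\gamma(1-\rho)-\tau)_+\;<\;\chi_+\coloneqq\gamma(1-\kappa)-1+\tau .
\]
For every context satisfying Assumption~\ref{as:topics} and every $\delta>0$,
\[
y_i(t)=c_{a(i)}+o(1)\qquad\text{for }n^{\chi_-+\delta}\le t\le n^{\chi_+-\delta}.
\]

\textup{(ii)} Suppose that $\gamma<\gamma_-$ or $\gamma>\gamma_+$. Then there is a context satisfying Assumption~\ref{as:topics} for which
\[
\liminf_{n\to\infty}\ \inf_{t\ge0}\ \max_i\|y_i(t)-c_{a(i)}\|>0 .
\]
\end{theorem}

The proofs apply equally along subsequences. Hence any sequence $\beta_n\ge0$ that succeeds on all these contexts satisfies
\[
\gamma_-\le\liminf_n\frac{\beta_n}{\log n}\le\limsup_n\frac{\beta_n}{\log n}\le\gamma_+ ,
\]
even if the depth is chosen after seeing the context.

The theorem also identifies the rarest topics that can be recovered. For $\kappa<\sqrt\rho$, the interval $(\gamma_-,\gamma_+)$ is nonempty exactly when
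\[
\tau>\frac{1-\sqrt\rho}{1-\sqrt\rho+\rho-\kappa\sqrt\rho}.
\]
For $\kappa=0$ and $\rho=1/4$ this reads $\tau>2/3$, while the middle phase of one layer requires $\tau>3/4$.

The failure below $\gamma_-$ is the simplest part, and we prove it here. A rare topic takes its first steps towards a frequent one, and these steps cannot be undone.

\begin{proof}[Proof of Theorem~\ref{t:topics}(ii) for $\gamma<\gamma_-$]
Take $\ip{c_1}{c_2}=\kappa$. The first $M=\lceil n^\tau\rceil$ tokens are $\sqrt\rho\,c_1+\sqrt{1-\rho}\,z_i$, where the $z_i$ are orthonormal and orthogonal to $c_1,c_2$. The other tokens are copies of $c_2$, and they coincide at all depths. By symmetry the rare tokens share the value $p=p_i$, their inner product $G$ with the copies, and their total attention $a$ on the copies.

Fix a small $\theta>0$. Let $T$ be the first depth with $\sum_{t<T}p(t)\ge\theta$. For $t<T$, the rare tokens are within $C\theta$ of their initial positions, hence far from $c_1$. Since $a\ge e^{\beta(G-1)}/2$, a copy gives attention at most $CMa/n$ to the rare topic. So the copies move by $o(1)$ up to depth $T$. For $t<T$ it follows that
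\[
\frac{p-a}{a}\le n^{\tau-1+\gamma(\rho-\kappa\sqrt\rho)+C\theta}=o(1).
\]
Thus $\sum_{t<T}a(t)\ge\theta/2$. Let $f=N(c_2-\kappa c_1)$. For a rare token and $t<T$,
\[
\ip{y_i(t+1)}f\ge\Big(1-\frac a{1+\alpha}\Big)\ip{y_i(t)}f+\frac{a}{1+\alpha}\cdot\frac{\sqrt{1-\kappa^2}}2 .
\]
At depth $T$, all tokens therefore satisfy $\ip yf\ge c\theta$, and this persists. Since $\ip{c_1}f=0$, no token approaches $c_1$ afterwards.
\end{proof}

\subsection{The hierarchical case}

Our positive results tolerate arbitrary $o(1)$ errors, so they can be applied to their own output. Once the topics have been recovered, their vectors act as noisy copies of broader topics.

\begin{assumption}\label{as:tree}
There are constants $0=\tau_0<\dots<\tau_H=1$ and $1=\rho_0>\dots>\rho_H>0$, and nested partitions of the tokens into groups of heights $0,\dots,H$. Groups of height $0$ are single tokens, there is one group of height $H$, and groups of height $h$ have $n^{\tau_h+o(1)}$ tokens. If the smallest group containing $i$ and $j$ has height $h$, then $G_{ij}(0)=\rho_h+o(1)$.
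\end{assumption}

The \emph{center} of a group is the normalized mean of its initial tokens. Put
\[
v_h=\sqrt{\rho_h/\rho_{h-1}},\qquad\chi_h=\big(\gamma(1-v_h^2)-\tau_h+\tau_{h-1}\big)_+,\qquad\chi_{H+1}=\infty .
\]

\begin{theorem}\label{t:tree}
Under Assumption~\ref{as:tree}, suppose that for every $1\le h\le H$,
\[
\gamma(1-v_h)<\tau_h-\tau_{h-1}\quad\text{and}\quad
\gamma v_h\Big(v_h-\frac{\rho_k}{\rho_h}\Big)>\tau_k-\tau_h\ \text{ for all }k>h.
\]
Then $\chi_1<\dots<\chi_H$. For every $\delta>0$ and $n^{\chi_h+\delta}\le t\le n^{\chi_{h+1}-\delta}$, each token is within $o(1)$ of the center of its group of height $h$.
\end{theorem}

A single logarithmic scaling thus displays every level of the hierarchy in turn. The hypotheses can be met for any $H$: take $v_h=1-h\eps$ and $\tau_h-\tau_{h-1}=(1+\frac1{2H})\gamma h\eps$, with $\eps$ small and $\gamma$ determined by $\tau_H=1$. We claim only that they are sufficient.

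\section{Conclusion}

In the model \eqref{e:layer}, depth cannot compensate for a scaling of the wrong order. With too small a scaling, rare topics are drawn irreversibly towards frequent ones. With too large a scaling, a few tokens can impose their noise on a whole topic. Both thresholds are constant multiples of $\log n$, and between them deep attention recovers the topics of every admissible context.

The converse statements concern the worst case. The cascade starts from a tuned perturbation in high dimension, and we do not claim that it occurs for typical random contexts. The two endpoints, general key, query and value matrices, and causal masks are not treated here.

\appendix

\section{Proof of Theorems~\ref{t:simplex}(i), \ref{t:topics}(i) and~\ref{t:tree}}\label{a:pos}

A superscript $+$ denotes the value after one more layer. Given a unit vector $e$, define the \emph{level} and the \emph{projective position} of a token by
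\[
\ell_i=\ip{y_i}e,\qquad\zeta_i=y_i/\ell_i-e .
\]
For positive levels, $\ell_i=(1+\|\zeta_i\|^2)^{-1/2}$ and $G_{ij}=\ell_i\ell_j(1+\ip{\zeta_i}{\zeta_j})$.

\begin{lemma}\label{l:proj}
Let $I$ be a set of tokens with levels at least $c$. Let $i\in I$, and suppose that $\omega_i=\sum_{j\notin I}A_{ij}=o(1)$. Then
\[
\zeta_i^+=\sum_{j\in I}P_{ij}\zeta_j+O(\omega_i),\qquad
P_{ij}=\frac{(\alpha\delta_{ij}+A_{ij})\ell_j}{\sum_{k\in I}(\alpha\delta_{ik}+A_{ik})\ell_k}.
\]
The matrix $P$ is stochastic, $P_{ij}\asymp A_{ij}$ for $j\ne i$, and $P_{ii}\ge cA_{ii}$.
\end{lemma}

\begin{proof}
The vector $y_i^+$ is a positive multiple of $\sum_{j\in I}(\alpha\delta_{ij}+A_{ij})\ell_j(e+\zeta_j)+O(\omega_i)$. Divide by its component along $e$, which is bounded above and below.
\end{proof}

The three results follow from one proposition, in which tokens may share their noise within \emph{cells}.

\begin{proposition}\label{p:pos}
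Fix $u\in(0,1)$, $0\le\sigma<\tau\le1$, and a finite list of pairs $(\tau_k,\kappa_k)$ with $\tau_k\ge\tau$ and $\kappa_k\ge0$. Suppose the following.
\begin{enumerate}
\item The tokens are partitioned into topics of size at least $n^{\tau-o(1)}$, and the topics into cells of size at most $n^{\sigma+o(1)}$.
\item $y_i(0)=u_ic_{a(i)}+\nu_i$, where $\|c_a\|=1$, $u_i\ge u-o(1)$, $\ip{\nu_i}{c_b}=o(1)$ for all $b$, and $\ip{\nu_i}{\nu_j}=o(1)$ for $i,j$ in different cells.
\item For each topic $a$, the remaining tokens can be divided into classes. Class $k$ has at most $n^{\tau_k+o(1)}$ tokens $j$, and they satisfy $\ip{c_a}{c_{a(j)}}\le\kappa_k+o(1)$.
\item $\gamma(1-u)<\tau-\sigma$, and $\gamma u(u-\kappa_k)>\tau_k-\tau$ for all $k$.
\end{enumerate}
Let $\chi_-=(\gamma(1-u^2)-\tau+\sigma)_+$ and $\chi_+=\min_k\{\gamma(1-\kappa_k)-\tau_k+\tau\}$, with $\chi_+=\infty$ for an empty list. Then $\chi_-<\chi_+$, and for every $\delta>0$,
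\[
y_i(t)=c_{a(i)}+o(1)\qquad\text{for }n^{\chi_-+\delta}\le t\le n^{\chi_+-\delta}.
\]
\end{proposition}

\begin{proof}
By (4), $\gamma(1-\kappa_k)-\tau_k+\tau>\gamma(1-u^2)-\gamma\kappa_k(1-u)$ and $\kappa_k<u$. The right side is positive and exceeds $\gamma(1-u^2)-\tau+\sigma$. Thus $\chi_-<\chi_+$.

\emph{Step 1: the error.} In each topic $a$, use Lemma~\ref{l:proj} with $e=c_a$. Write $j\sim i$ if $j$ is in the cell of $i$. Sums over $j$ are restricted to the topic of $i$. Define
\[
s_i^+=\sum_{j\sim i}P_{ij}s_j,\qquad g_i^+=\sum_{j\sim i}P_{ij}g_j,\qquad s_i(0)=1,\quad g_i(0)=\zeta_i(0).
\]
Then $g_i$ is $s_i$ times a convex combination of the initial positions in its cell. Hence $\|g_i\|\le s_i(\sqrt{u^{-2}-1}+o(1))$ and $\ip{g_i}{c_b}=o(1)$, and $\ip{g_i}{g_j}=o(s_is_j)$ for different cells. We will show that $E_i=\zeta_i-g_i$ remains $o(1)$.

Put $S_i=\sum_{j\not\sim i}P_{ij}s_j$, and let $S_i'$ be the largest contribution of one cell to this sum. Expanding the square gives $\|\sum_{j\not\sim i}P_{ij}g_j\|^2\le o(S_i^2)+CS_iS_i'$. Therefore
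\begin{equation}\label{e:error}
\|E_i^+\|\le\sum_jP_{ij}\|E_j\|+o(S_i)+C\sqrt{S_iS_i'}+C\omega_i .
\end{equation}
The error terms need not be summable over polynomially many layers. What controls them is the identity
\begin{equation}\label{e:super}
\sum_jP_{ij}(1-s_j)+S_i=1-s_i^+ .
\end{equation}
If the last three terms of \eqref{e:error} total at most $bS_i+\eps(t)$ for all tokens of a topic, then \eqref{e:super} and induction give
\begin{equation}\label{e:flush}
\|E_i(t)\|\le b\,(1-s_i(t))+\sum_{t'<t}\eps(t').
\end{equation}

\emph{Step 2: the weights.} Fix a small $\theta>0$. Assume inductively that $\|E_i\|\le\theta$ for all tokens up to the current depth. Then $\ell_i\ge u-C\theta$. For $j$ in another cell of the same topic, $G_{ij}=\ell_i\ell_j+O(\theta)$. For $j$ in class $k$, $G_{ij}\le\kappa_k\ell_i+C\theta$.

Let $R$ be any set containing at least half of the topic of $i$, with the cell of $i$ then removed. The sum of $e^{\beta G_{ij}}$ is
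\[
\begin{array}{ll}
\text{at most }n^{\sigma+\gamma+C\theta}&\text{over the cell of }i,\\
\text{at most }n^{\sigma+\gamma\ell_i+C\theta}&\text{over another cell of the topic},\\
\text{at most }n^{\tau_k+\gamma\kappa_k\ell_i+C\theta}&\text{over class }k,\\
\text{at least }n^{\tau+\gamma\ell_i\min_{j\in R}\ell_j-C\theta}&\text{over }R.
\end{array}
\]
By (4), the second and third sums are at most $n^{-c}$ times the fourth when $\theta$ is small. In particular $\omega_i=o(1)$, as Lemma~\ref{l:proj} requires. Comparing the first sum with the fourth gives
\begin{equation}\label{e:decay}
\max_is_i^+\le(1-n^{-\chi_--C\theta})\max_is_i .
\end{equation}

\emph{Step 3: closing the induction.} Fix a topic. Call a layer \emph{early} if at least half of its tokens have $s_j\ge\theta$, and \emph{late} otherwise.

In an early layer, take for $R$ the tokens with $s_j\ge\theta$. Then $S_i'+\omega_i\le n^{-c}S_i$, so the last three terms of \eqref{e:error} total $o(S_i)$.

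In a late layer, take for $R$ the tokens with $s_j<\theta$. Their levels are at least $1-C\theta$, so their weight is at least $n^{\tau+\gamma u-C\theta}$. By (4), this also dominates the cell of $i$. Thus every late layer multiplies the maximum of $s_j$ over the topic by at most $1-c$. Since $\sqrt{S_iS_i'}\le n^{-c}\max_js_j$, these terms sum to $o(1)$ over all late layers. In the first $O(1)$ late layers, $\omega_i\le n^{-c}$. After them, all $s_j$ in the topic are below $\theta$ and all levels are at least $1-C\theta$, so $\omega_i\le n^{-\chi_++C\theta}$. If the list of classes is empty, $\omega_i=0$.

Take $C\theta<\delta/2$. For $t\le n^{\chi_+-\delta}$, the bound \eqref{e:flush} holds with $b=o(1)$ and $\sum\eps(t')=o(1)$. This closes the induction and gives $E_i=o(1)$. By \eqref{e:decay}, $g_i=o(1)$ for $t\ge n^{\chi_-+\delta}$. Hence $\zeta_i=o(1)$ in the stated range.
\end{proof}

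\begin{proof}[Proof of Theorem~\ref{t:simplex}(i)]
We have $\ip{y_i(0)}{\bar y}=\sqrt\rho+o(1)$. So Proposition~\ref{p:pos} applies with the single topic vector $\bar y$, $u=\sqrt\rho$, $\tau=1$, and cells of one token. For fixed $n$, the entries of $P$ are bounded below uniformly in $t$, so $y_\infty$ exists.

Suppose that $\chi>0$. As long as no token has moved by more than $\theta$, we have $p_i\le n^{-\chi+C\theta}$. Taking $C\theta<\delta$ proves the claim for $t\le n^{\chi-\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:topics}(i)]
Apply Proposition~\ref{p:pos} with $u=\sqrt\rho$, cells of one token, and the single class $(1,\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tree}]
Consider groups of heights $h$ and $h'$, and let $k$ be the height of the smallest group containing both. Averaging the Gram matrix shows that their centers have inner product $\rho_k/\sqrt{\rho_h\rho_{h'}}+o(1)$.

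Suppose that at some depth every token is within $o(1)$ of its center of height $h-1$. Take the groups of height $h$ as topics and those of height $h-1$ as cells. The formula above gives hypotheses (1)--(3) of Proposition~\ref{p:pos}, with $u=v_h$, $\sigma=\tau_{h-1}$, $\tau=\tau_h$, and classes $(\tau_k,\rho_k/\rho_h)$ for $k>h$. Hypothesis (4) is assumed, and $\chi_-=\chi_h$. For $k>h+1$,
\[
\gamma\,\frac{\rho_{h+1}-\rho_k}{\rho_h}\ge\gamma v_{h+1}\Big(v_{h+1}-\frac{\rho_k}{\rho_{h+1}}\Big)>\tau_k-\tau_{h+1}.
\]
So the minimum defining $\chi_+$ is attained at $k=h+1$, and $\chi_+=\chi_{h+1}$. Now use induction on $h$, restarting at depth $\lceil n^{\chi_h+\delta}\rceil$. For small $\delta$, this is $o(n^{\chi_{h+1}})$.
\end{proof}

\section{Proof of Theorems~\ref{t:simplex}(ii) and~\ref{t:topics}(ii)}\label{a:neg}

In this section $u=\sqrt\rho$, $\tau\in(0,1]$, $M=\lceil n^\tau\rceil$, and
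\begin{equation}\label{e:above}
\gamma(1-u)>\tau,
\end{equation}
where $\gamma=\infty$ is allowed. Until Section~\ref{s:end}, we run \eqref{e:layer} on $M$ tokens only. We first define a configuration in which a bounded group captures all others. We then show that it can be reached from an almost simplex.

\subsection{The ladder configuration}

By \eqref{e:above}, there is $\lambda>1$ such that $w=u+\lambda\tau/\gamma$ satisfies $\lambda w<1$. Choose a small constant $\eps\le\rho/2$, and then a large constant $K$. Within the proof of Lemma~\ref{l:cascade}, $c$ and $C$ depend on neither.

Starting from $k_J=M$, define $k_{j-1}=\lceil k_j^{1/(1+\eps)}\rceil$, and stop at the first value $k_0\le K$. Then $k_0\ge\sqrt K$ and
\begin{equation}\label{e:sizes}
2k_{j-1}\le k_{j-1}^{1+\eps/2}\le k_j\le k_{j-1}^{1+\eps},\qquad J=O(\log\log n).
\end{equation}
Let $B_0=\{1,\dots,k_0\}$ and $B_j=\{k_{j-1}+1,\dots,k_j\}$. For orthonormal $e,z_1,\dots,z_M$, the \emph{ladder} is the configuration
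\[
y_i=w_je+\sqrt{1-w_j^2}\,z_i\quad(i\in B_j),\qquad
w_j=u+\frac\lambda\beta\log\frac M{k_j}+\frac{J-j}{\sqrt\beta}.
\]
Thus $u=w_J<\dots<w_0=w+o(1)$, and
\begin{equation}\label{e:ladder}
\frac{k_l}{k_j}=\exp\Big(\frac{\beta(w_j-w_l)-(l-j)\sqrt\beta}\lambda\Big),\qquad k_le^{\beta w_l}\le k_0e^{\beta w_0}.
\end{equation}
We use projective positions with respect to $e$. Initially $\zeta_i=r_jz_i$ for $i\in B_j$, where $r_j=(w_j^{-2}-1)^{1/2}\asymp1$. By Lemma~\ref{l:proj}, $\zeta^+=P\zeta$.

The dynamics commutes with permutations within blocks. Hence, for $i\in B_j$,
\[
\zeta_i=\mu_j+x_j\xi_i,\qquad\xi_i=N\Big(z_i-\frac1{|B_j|}\sum_{k\in B_j}z_k\Big),
\]
where $\mu_j$ is the mean of the block. The vector $\xi_i$ is orthogonal to all block means and to all positions in other blocks. For distinct $i,i'\in B_j$,
\begin{equation}\label{e:x}
x_j^+=(P_{ii}-P_{ii'})x_j=\Big(1-\sum_{k\notin B_j}P_{ik}-|B_j|P_{ii'}\Big)x_j\in[0,(1-cp_i)x_j].
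\end{equation}
By the same symmetry, $\zeta_i$ is a convex combination of $r_jz_i$ and of the initial averages over $B_j\setminus\{i\}$ and over the other blocks. These averages, and the block means at all depths, have norm at most $\eta=Ck_0^{-1/2}$. All coordinates are nonnegative. So at every depth,
\begin{equation}\label{e:apriori}
\|\mu_j\|\le\eta,\qquad\ell_i\ge w_j\ \ (i\in B_j),\qquad G_{ik}\ge\ell_i\ell_k\ge\rho .
\end{equation}

\subsection{The cascade}

\begin{lemma}\label{l:cascade}
Start from the ladder. There are a constant $c_*>0$ and a depth $T\le e^{\beta(1-\rho)+o(\beta)}/M$ such that, for large $n$, $\ip{y_1(t)}{z_1}\ge c_*$ for all $t\le T$ and $\ip{y_i(T)}{z_1}\ge c_*$ for all $i\le M$.
\end{lemma}

\begin{proof}
We follow the share of the leading block,
\[
\phi_i=r_0^{-1}\sum_{k\in B_0}\ip{\zeta_i}{z_k}\in[0,1].
\]
It is constant on blocks, satisfies $\phi^+=P\phi$, and starts as the indicator of $B_0$.

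We divide the layers into stages $0,\dots,J$. At the end of stage $j$, the projective positions in $B_0\cup\dots\cup B_j$ will have diameter at most $\beta^{-2}$. Let $\psi_j$ be the minimum of $\phi$ on this set at that depth. During stage $j$, the blocks $B_l$ with $l>j$ are \emph{waiting}. A quantity is \emph{negligible} if it is $O(e^{-c\sqrt\beta})$.

\emph{Waiting tokens.} We assume inductively that $\sum_tp_k(t)\le\beta^{-3}$ for each waiting token $k$. We will check that each stage adds a negligible amount to this sum. As $J=O(\log\beta)$, that closes the induction.

Under this assumption, token $k$ has moved by $O(\beta^{-3})$. Moreover, $A_{ik}\le e^{\beta(G_{ik}-1)}\le2p_k$ for $i\ne k$, so $\ip{\zeta_i}{z_k}=O(\beta^{-3})$. Hence
\begin{equation}\label{e:waitweight}
e^{\beta G_{ik}}\asymp e^{\beta\ell_iw_l}\qquad(k\in B_l\text{ waiting},\ i\ne k).
\end{equation}
Put $c_0=(1-w)/2$. By \eqref{e:ladder} and \eqref{e:waitweight},
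\begin{equation}\label{e:slow}
p_k\le e^{-c_0\beta}\ \text{ for waiting }k,\qquad
\sum_{k\text{ waiting}}P_{ik}\le e^{-c_0\beta}\ \text{ for all other }i.
\end{equation}

\emph{Stage $0$.} This stage ends when $x_0\le\beta^{-3}$. By \eqref{e:x}, $\sum_tp_1(t)\le C\log\beta$ during the stage. The level of $B_0$ exceeds every waiting $w_l$ by at least $\beta^{-1/2}$. Comparing weights term by term with \eqref{e:apriori} and \eqref{e:waitweight}, and using \eqref{e:slow} if $p_1\ge1/2$, we find that $p_k/p_1$ is negligible for waiting $k$. This is the required bound on waiting tokens.

Let $b$ be the total entry of row $1$ of $P$ outside $B_0$. Then $\phi_1^+\ge(1-b)\phi_1$ and $x_0^+\le(1-b)x_0$, so $\phi_1\ge cx_0$. Fix a small constant $\theta>0$. Once $x_0\le\theta$, inner products within $B_0$ are at least $1-2\theta^2$, and the stage ends within $e^{c_0\beta/2}$ further layers. By \eqref{e:slow}, $\phi_1$ loses only $o(1)$ after the last layer with $x_0>\theta$. Thus
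\begin{equation}\label{e:psi0}
\psi_0\ge c .
\end{equation}

\emph{Stage $j\ge1$, first part: approach.} Let $U=B_0\cup\dots\cup B_{j-1}$ be the \emph{core}, and write $k=k_{j-1}$ for its size. Let $\ell$ be the level of $B_j$, let $x=x_j$, and let $G$ be the inner product of token $1$ with a token of $B_j$. The approach lasts as long as
\begin{equation}\label{e:approach}
k_je^{\beta(G-1)}<\beta^{-3}.
\end{equation}

While $\diam U\le\beta^{-2}$, each core token gives weight at least $c/k$ in $P$ to each core token, and total weight $O(\beta^{-3})$ to the rest. Thus $\diam U^+\le(1-c)\diam U+C\beta^{-3}$, and the bound $\diam U\le\beta^{-2}$ persists. In particular, core positions have norm at most $2\eta$, and $\ell_1\ge1-2\eta^2>1/\lambda$.

We compare all other interactions with
\[
q=ke^{\beta(G-1)}\ge ke^{\beta(\ell\ell_1-1)} .
\]
By \eqref{e:ladder}, \eqref{e:waitweight} and $\ell\ge w_j$, the attention of a core token on waiting tokens, divided by $q$, is at most
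\[
\frac C{k^2}\sum_{l>j}k_le^{-\beta\ell_1(w_j-w_l)}\le\frac{Ck_j}{k^2}\sum_{l>j}e^{-(l-j)\sqrt\beta/\lambda}.
\]
For a token of $B_j$, the same ratio is at most
\begin{equation}\label{e:blockleak}
\frac Ck\sum_{l>j}k_le^{-\beta w_j(\ell_1-w_l)}\le Cn^\eps\sum_{l>j}e^{-\beta(w_l(1-w_j)-2\eta^2)}.
\end{equation}
Both bounds are negligible for small $\eps$ and $\eta$. For a waiting token in $B_l$, the attention on the core is at most $Cqe^{-\beta\ell_1(w_j-w_l)}$. Its attention on $B_j$ is at most $Cqn^\eps e^{-\beta\ell(\ell_1-w_l)}$. Since $w_l\le\ell$, its attention on other waiting tokens is at most $q$ times the bound \eqref{e:blockleak}. Thus all interactions involving waiting tokens are negligible multiples of $q$.

Next we bound the attention within $B_j$. Let $D=\max_{m\in U}\|\mu_j-\zeta_m\|$, and assume inductively that $D\le\rho x/2$. This holds at the start of the stage, when $D\le3\eta$ and $x\asymp1$. For $i\in B_j$, the squared distance from $y_i$ to the line through $y_1$ is $1-G^2$. Therefore
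\begin{equation}\label{e:sine}
\ell^2x^2\le1-G^2\le\ell^2(x^2+D^2).
\end{equation}
For distinct $i,i'\in B_j$, it follows from $G\ge\rho$ that
\[
1-G_{ii'}\ge\ell^2x^2\ge\frac{1-G^2}{1+\rho^2/4}\ge(1+\rho/2)(1-G).
\]
By \eqref{e:approach}, the attention of $i$ on the rest of its block, divided by $q$, is at most
\[
\frac{k_j}ke^{-\rho\beta(1-G)/2}\le k_j^\eps(\beta^3k_j)^{-\rho/2}\le\beta^{-\rho}.
\]

We conclude that a token of $B_j$ gives the core a total weight $a\asymp q$ in $P$. A core token gives $B_j$ a total weight
\begin{equation}\label{e:heavy}
a'\le C\,\frac{k_j}{k^2}\,a .
\end{equation}
Let $\Pi$ be the product of the factors $1-a$ since the start of the stage. By \eqref{e:x}, $x^+=(1-(1+O(\beta^{-\rho}))a)x$. By \eqref{e:approach} and \eqref{e:sine}, $x\ge c\beta^{-1/2}$. Hence
\begin{equation}\label{e:suma}
\sum a\le C\log\beta,\qquad x=(1+o(1))\,\Pi\,x_{\rm start}.
\end{equation}
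In particular, the approach ends, and waiting tokens have negligible total activity during it.

Up to a negligible multiple of $a$, we have $\mu_j^+=(1-a)\mu_j+av$ and $\zeta_m^+=(1-a')v'+a'\mu_j$, where $v,v'$ lie in the convex hull of the core. The difference of these expressions is $(1-a-a')(\mu_j-v')+a(v-v')$. So $D^+\le(1-a)D+2a\beta^{-2}$, and
\[
D\le3\eta\Pi+2\beta^{-2}.
\]
Together with \eqref{e:suma}, this closes the induction on $D$ when $K$ is large.

The values of $\phi$ on $U$ and on $B_j$ differ by at most $\sqrt{k_0}\,D/r_0\le C\Pi+\beta^{-1}$. Since $\sum a\Pi\le1$, the bound \eqref{e:heavy} shows that $\min_U\phi$ decreases by at most $Ck_j/k^2$, plus a negligible amount. Let $\Pi_j$ be the final value of $\Pi$. At the end of the approach, up to a negligible error,
\begin{equation}\label{e:recursion}
\min_{U\cup B_j}\phi\ge(1-\Pi_j)\psi_{j-1}-Ck_j/k_{j-1}^2 .
\end{equation}

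At that depth $1-G\le\log(\beta^3k_j)/\beta$. By \eqref{e:ladder}, this also gives $G\ge w_j+1-w-o(1)$. Since $G=(1+x^2)^{-1/2}+O(\eta^2)$, we get $x\le r_j-c$, whereas $x_{\rm start}=r_j+O(\eta^2)$. Combining this with \eqref{e:sine} and \eqref{e:suma} yields
\begin{equation}\label{e:Pi}
\Pi_j\le\min\Big\{1-c,\ C\sqrt{\log(\beta^3k_j)/\beta}\Big\}.
\end{equation}

\emph{Stage $j\ge1$, second part: absorption.} This part lasts until $\diam(U\cup B_j)\le\beta^{-2}$. By \eqref{e:x} and \eqref{e:apriori}, core positions keep norm at most $2\eta$, and $x$ does not increase. So the inner products between $U$ and $B_j$ fall by at most $C\eta^2$. As \eqref{e:approach} has failed, for $i\in B_j$ we have
\[
p_i\ge cn^{-\eps}\beta^{-3}e^{-C\eta^2\beta}\ge e^{-c_0\beta/4}.
\]
Thus $x\le\eta$ after at most $e^{c_0\beta/3}$ layers. From then on, all entries of $P$ within $U\cup B_j$ are at least $ce^{-C\eta^2\beta}/k_j$. The diameter of this set therefore satisfies
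\[
\diam^+\le(1-ce^{-C\eta^2\beta})\diam+Ce^{-c_0\beta}.
\]
So the absorption takes at most $e^{c_0\beta/2}$ layers. By \eqref{e:slow}, the activity of waiting tokens and the decrease of $\min_{U\cup B_j}\phi$ are negligible. Hence $\psi_j$ satisfies the lower bound \eqref{e:recursion}, up to a negligible error.

\emph{Conclusion.} By \eqref{e:sizes}, the numbers $\log k_j$ grow geometrically up to $\log M\le C\beta$. So \eqref{e:Pi} gives $\prod_j(1-\Pi_j)\ge c_\eps>0$, independently of $K$. Also $\sum_jk_j/k_{j-1}^2\le Ck_0^{-1/2}$. With \eqref{e:psi0}, we obtain
\[
\phi_1(t)\ge c\,c_\eps-CK^{-1/4}-o(1)
\]
throughout all stages. Choose $K$ so that this is bounded below by a positive constant. Now $\ip{\zeta_1}{z_1}\ge r_0\phi_1/K$, and at the final depth $T$ all positions are within $\beta^{-2}$ of $\zeta_1$. This gives $c_*$.

Finally, \eqref{e:apriori} gives $p_i\ge cMe^{\beta(\rho-1)}$ for all $i$. So stage $0$ and each approach last at most $C(\log\beta)e^{\beta(1-\rho)}/M$ layers. The absorptions obey the same bound because $c_0/2<1-\rho-\tau/\gamma$.
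\end{proof}

\subsection{Reaching the ladder from an almost simplex}

\begin{lemma}\label{l:back}
There is a configuration $y_i=\sqrt\rho\,e+\sqrt{1-\rho}\,z_i+o(1)$ that is mapped exactly to the ladder by at most $Ce^{\beta(1-\rho)}/M$ layers.
\end{lemma}

\begin{proof}
If $\gamma=\infty$, then $w=u$ and the ladder itself has this form. Let $\gamma<\infty$. We construct successive preimages of the ladder, and stop when the largest level is at most $u+2\beta^{-1/2}$. We maintain the representation
\begin{equation}\label{e:back}
\zeta_i=s_iz_i+E_i,\qquad\|E_i\|\le\beta^{-3},\qquad\ell_i\ge u-\beta^{-1},
\end{equation}
where $s_i$ starts at $r_j$ for $i\in B_j$ and increases at each backward step.

Under \eqref{e:back}, $e^{\beta G_{ik}}\asymp e^{\beta\ell_i\ell_k}$ for $k\ne i$. By \eqref{e:ladder}, $\bar p=\max_ip_i\le e^{-c\beta}$. The choice $\lambda w<1$ gives
\begin{equation}\label{e:diffuse}
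\frac{A_{ik}}{p_i}\le n^{\gamma w(w-u)-\tau+o(1)}=n^{\tau(\lambda w-1)+o(1)}\le n^{-c}\qquad(k\ne i).
\end{equation}
In particular, $p_i\asymp e^{-\beta}\sum_ke^{\beta\ell_i\ell_k}$.

Let $\Phi$ denote the layer in projective coordinates. On the convex set $\max_i\|\zeta_i'-\zeta_i\|\le1/\beta$, all weights change by bounded factors. So $\zeta'\mapsto\zeta+\zeta'-\Phi(\zeta')$ maps this set to itself. Brouwer's theorem gives a preimage $\zeta'$ of $\zeta$, and it lies within $C\bar p$ of $\zeta$.

Let $P$ be the matrix at $\zeta'$. Set $s_i'=s_i/P_{ii}$ and $E_i'=\zeta_i'-s_i'z_i$. Then
\[
E_i=\sum_kP_{ik}E_k'+\sum_{k\ne i}P_{ik}s_k'z_k .
\]
By orthogonality and \eqref{e:diffuse}, the last sum has norm at most $n^{-c}\bar p$. Hence
\[
\max_i\|E_i'\|\le(1+C\bar p)\max_i\|E_i\|+Cn^{-c}\bar p .
\]
A token with $s_i\le\min_ks_k+1/\beta$ has $p_i\asymp\bar p$. So $\min_ks_k$ grows by a factor at least $1+c\bar p$ at each step. This minimum stays between positive constants until we stop. Therefore $\sum\bar p\le C$, and $\|E_i\|\le Cn^{-c}$ throughout.

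Before we stop, a token of level at most $u+\beta^{-1/2}$ has $p_i\le Ce^{-c\sqrt\beta}\bar p$. So no level falls below $u-o(\beta^{-1})$, and \eqref{e:back} is maintained. Since $\bar p\ge cMe^{\beta(\rho-1)}$, we stop within the stated number of steps. All levels are then $u+o(1)$.
\end{proof}

\subsection{Completion of the proofs}\label{s:end}

\begin{proof}[Proof of Theorem~\ref{t:simplex}(ii)]
Apply Lemmas~\ref{l:back} and~\ref{l:cascade} with $\tau=1$. At some depth all tokens satisfy $\ip y{z_1}\ge c_*$. This persists at all later depths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:topics}(ii) for $\gamma>\gamma_+$]
If $\gamma=\infty$, use Theorem~\ref{t:simplex}(ii). The case $\gamma<\gamma_-$ was treated in Section~\ref{s:main}. So assume $\gamma_-\le\gamma<\infty$, which implies $\gamma\rho\ge1-\tau$. Increasing $\tau$ slightly, we may assume both \eqref{e:above} and $\gamma\rho>1-\tau$.

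Add to the ladder $n-M$ copies of a unit vector $e'$ orthogonal to $e,z_1,\dots,z_M$. They form a second topic, and we keep them equal to each other in the backward construction. As long as their inner products with the first topic are $O(1/\beta)$, every token gives attention at most $\omega=Cne^{-\beta}$ to the other topic. Lemmas~\ref{l:cascade} and~\ref{l:back} involve $L\le e^{\beta(1-\rho)+o(\beta)}/M$ layers, and
\[
L\omega\le n^{1-\tau-\gamma\rho+o(1)}\le n^{-c}.
\]
So the copies move by $O(n^{-c})$ in total. We check that both lemmas remain valid.

In Lemma~\ref{l:back}, include the common position of the copies, in a chart around $e'$, in the fixed point argument. By Lemma~\ref{l:proj}, the recursion for $E_i$ gains a term $O(\omega)$. Its total effect is $O(n^{-c})$.

In Lemma~\ref{l:cascade}, let $P$ be the matrix of Lemma~\ref{l:proj} for the first topic, and solve $\hat\zeta^+=P\hat\zeta$ starting from the ladder. The true positions are within $CL\omega$ of $\hat\zeta$, so the weights computed from $\hat\zeta$ are correct up to factors $1+o(1)$. The proof used the weights only up to constant factors, together with block symmetry and $P_{ii}\ge P_{ii'}$. It therefore applies to $\hat\zeta$. In both lemmas, inner products between the topics stay $O(n^{-c})$, as was assumed.

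We obtain a context satisfying Assumption~\ref{as:topics}, with topic vectors $e$ and $e'$. After decreasing $c_*$, token $1$ satisfies $\ip{y_1}{z_1}\ge c_*$ up to the end of the cascade. At that depth, all $n$ tokens lie in the half-space
\[
\big\{y:\ \ip y{z_1+e'-\tfrac12c_*e}\ge0\big\},
\]
and they never leave it. This half-space is at distance at least $c_*/4$ from $e$. Hence token $1$ is bounded away from its topic vector at every depth.
\end{proof}

\end{document}
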